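# Neighbor Selection Makes Asymmetric Decentralized Federated Learning Almost as Cheap as a Server

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized federated learning on time-varying directed graphs usually relies on Push-Sum, which can need exponentially many rounds. Li et al. (2023) proposed that clients share scalars and use them to choose where to send their models. They did not analyze this choice, and they observed no clear gain over choosing at random.

We show that the right selection rule removes the topology from the number of model transmissions. Our protocol, Push-Down, averages the models of $n$ clients to accuracy $\epsilon$ on any unknown, $\mathcal B$-strongly connected sequence of digraphs. It uses $\operatorname{polylog}(n/\epsilon)$ model transmissions per client on average and three model-sized buffers. It takes $\tilde O(\mathcal B\kappa^2)$ rounds, where $\kappa\le n$ is the routing congestion of the network. This round bound is optimal up to logarithms among sum-preserving protocols, even with symmetric links and a central controller. Random and loss-based selection can need $2^{\Omega(\kappa)}$ rounds. Consequently, smooth non-convex learning on these networks needs the same order of samples as server-based SGD and, up to logarithms, the same number of model transmissions.

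## 1 Introduction

A federated server averages $n$ models with one upload and one download per client. Decentralized federated learning (DFL) replaces the server by gossip, and each client then transmits for as long as the network takes to mix. On time-varying symmetric graphs this can take order $n^2$ rounds. On directed graphs the guarantee for Push-Sum is $n^{O(n\mathcal B)}$ rounds (Nedić & Olshevsky, 2015). The convergence theorem for DFedSGPSM (Li et al., 2023) inherits constants of this kind.

Li et al. point out one advantage of asymmetry: a sender is free to choose its receivers. Their variant DFedSGPSM-S assumes that scalars are cheap to share, and it favors receivers whose loss differs from the sender's. We ask how much such freedom can be worth.

With a different scalar, it is worth an exponential factor. Each client keeps a *height*, and models move only from high clients to low ones. The heights carry out a slow diffusion, which costs only scalars. The models follow this diffusion in rare, large steps.

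Our contributions are as follows.

- We give an averaging protocol with polylogarithmically many model transmissions per client and $\tilde O(\mathcal B\kappa^2)$ rounds (Theorem 1).
- We derive a non-convex learning guarantee whose transmission count does not depend on the topology (Theorem 2 and Corollary 1).
- We prove that the round bound is optimal up to logarithms for sum-preserving protocols, even on symmetric graphs (Theorem 3).
- We prove that random and loss-based selection are exponentially slower on a fixed digraph (Theorem 4).

## 2 Related Work

**Averaging on time-varying graphs.** Push-Sum is due to Kempe et al. (2003) and underlies stochastic gradient push (Assran et al., 2019). The table lists worst-case guarantees when every graph is strongly connected, with logarithms omitted. Only our protocol sends scalars against the direction of a one-way link.

| Method | Model links | Rounds | Transmissions per client | Models stored |
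|---|---|---|---|---|
| Push-Sum (Nedić & Olshevsky, 2015) | one-way | $n^{O(n)}$ | $n^{O(n)}$ | $O(1)$ |
| PULM (Liang et al., 2025) | one-way | $n^{O(n)}$ | $n^{O(n)}$ | $O(1)$ |
| Load balancing (Nedić et al., 2009) | two-way | $n^2$ | $n^2$ | $O(1)$ |
| Network coding (Haeupler, 2011) | one-way | $n$ | $n$ | $n$ |
| **Push-Down** | one-way | $\kappa^2\le n^2$ | $1$ | $3$ |

Olshevsky & Tsitsiklis (2011) prove a quadratic lower bound for smooth, time-invariant rules with one state variable per node. Cornejo et al. (2012) and Bramas et al. (2016) prove impossibility results for more restrictive online aggregation tasks.

**Neighbor selection.** Preferring dissimilar neighbors appears in greedy gossip (Üstebay et al., 2010) and in DFL (Chen et al., 2023; Cox et al., 2026). Nguyen & He (2026) design mixing matrices for stochastic gradient push. Ghaffari & Newport (2016) show that short advertisements speed up rumor spreading. To our knowledge, no earlier rule gives a topology-free transmission count on arbitrary time-varying graphs.

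**Flows and load balancing.** We borrow four ideas.

- Moving load downhill comes from Afek et al. (1992), Aiello et al. (1993) and Awerbuch & Leighton (1994). Ghosh et al. (1999) analyze it with exponential potentials.
- Lemma 5 adapts the cut-matching game of Khandekar et al. (2009).
- Gathering values at a few nodes before gossiping is used on complete graphs by Chen & Pandurangan (2012).
- Theorem 3 tracks a concave curve in the manner of Lovász & Simonovits (1990).

The closest work is Li et al. (2023). We keep its connectivity assumption and its Push-Sum pairs, and we replace its selection rule.

## 3 Methodology

### 3.1 Notations and problem setup

The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the all-ones vector, and $\tilde O$ hides logarithmic factors. The $n\ge2$ clients minimize
$$f(\mathbf x)=\frac1n\sum_{i=1}^nf_i(\mathbf x),\qquad f_i(\mathbf x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(\mathbf x;\xi),\qquad \mathbf x\in\mathbb R^d .$$

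### 3.2 Directed communication network

In round $t$, the available links form a digraph $\mathcal G(t)$. The sequence is arbitrary and fixed in advance, and a client sees only its own current links. In each round:

- the two ends of an available link may exchange polylogarithmically many scalars, in either direction;
- each client may send one vector of $\mathbb R^d$ over one out-link, and may receive one.

Sending a vector is a *model transmission*. Clients share a round counter and know $n$ and the parameters $\mathcal B,\kappa$ of Assumption 1 below.

### 3.3 The Push-Down algorithm

For an accuracy $\epsilon\in(0,1)$ and a large absolute constant $C_0$, set
$$\mu=200\ln(2n),\quad R=\mathcal B\lceil 2\cdot10^4\mu\kappa^2\rceil,\quad J=\lceil21600\ln(3n)\ln(4n^2)\rceil,\quad \Lambda=\lceil C_0\ln(n/\epsilon)\rceil .$$

**Neighbor selection.** Each client has a height $h_i\in[0,1]$. The *drop* of a link $(i,j)$ is $h_i-h_j$. Given a threshold $\delta$, the clients select available links with drop above $\delta$, no two with the same sender or the same receiver, such that:

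> **(S)** Every available link with drop $c>\delta$ has the same sender or the same receiver as a selected link with drop at least $(1-1/\mu)c$.

Taking links greedily in order of decreasing drop satisfies (S). Appendix A gives a local implementation.

**Tokens.** A buffer holds a Push-Sum pair $(\mathbf x,w)$ and a number of *tokens*, which own equal shares of the pair. Departing tokens take their shares in a single message. Arriving shares are added to the receiving buffer, whose tokens again own equal shares.

**Stage.** A stage lasts $R$ rounds and may have a set of *sinks*. In each round, simultaneously for every selected link $(i,j)$ with drop $c$:

- height $c/4$ moves from $i$ to $j$;
- each token at $i$ moves to $j$ independently with probability $c/(4h_i)$.

The heights of sinks are then reset to zero. A model is transmitted only if a token moves.

**Drain$(q)$.** Each client becomes a sink independently with probability $q$. Run $\Lambda$ stages with these sinks and $\delta=q/(4\mu\Lambda)$. Each stage starts from height $0$ at the sinks and height $1$ elsewhere.

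**Shuffle.** Client $i$ starts with total height $\omega_i=1$ and draws $J$ independent standard Gaussian scalars, its *probes*. Probes travel with height: when two amounts of height are combined, their probes are averaged in proportion. For $k=1,\dots,J$, run the following phase.

1. Choose a uniformly random pivot client, and flood its index and $k$-th probe for $R$ rounds. Order the clients by their $k$-th probes, breaking ties by index. Let $S_+$ be those after the pivot and $S_-$ the rest.
2. Each client has three buffers, named *stay*, $+$ and $-$. It puts height $1/2$ in *stay* and height $\omega_i-1/2$ in the buffer of its side. Each token independently enters a buffer with probability proportional to that buffer's height.
3. Run one stage on the $+$ buffers and then one on the $-$ buffers, with no sinks and $\delta=1/(8\mu\kappa)$.
4. Each client merges its buffers and sets $\omega_i$ to their total height.

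**Algorithm 1 (Push-Down).** The input is one vector $\mathbf z_i$ per client.

1. Set $(\mathbf x_i,w_i)=(\mathbf z_i,1)$ and $r_0=\lceil\log_2\kappa\rceil$.
2. For $r=1,\dots,r_0+\lceil\log_2(n^2/\epsilon)\rceil$:
   - every client with $w_i>0$ resets its number of tokens to four;
   - if $r>r_0$, run Shuffle;
   - run Drain$(q_r)$ with $q_r=\min\{1,\max\{2^{-r},\Lambda/\kappa\}\}$.
3. Find a client $i$ of largest weight by flooding, and broadcast $\hat{\mathbf z}=\mathbf x_i/w_i$.

The first $r_0$ iterations gather the models at $\tilde O(n/\kappa)$ clients. From one iteration to the next, the number of tokens halves and the bound on their travel distance doubles. In each later iteration, Shuffle carries every token to a nearly uniform client in $\tilde O(\kappa)$ hops on average. Drain then brings the tokens together again.

**Algorithm 2 (learning with Push-Down).** All clients hold the same model $\mathbf x^t$. For $t=0,\dots,T-1$:

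1. Client $i$ computes a minibatch gradient $\mathbf g_i$ at $\mathbf x^t$ from $K$ fresh samples.
2. On the same samples, it computes the sharpness-aware gradient $\mathbf d_i$ at $\mathbf x^t+\rho\,\mathbf g_i/\|\mathbf g_i\|$, as in Li et al. (2023). Here $\rho\ge0$, and $\mathbf d_i=0$ if $\mathbf g_i=0$.
3. The clients run Push-Down on $\mathbf d_1,\dots,\mathbf d_n$, obtain $\hat{\mathbf d}$, and set $\mathbf x^{t+1}=\mathbf x^t-\hat{\mathbf d}/L$.

## 4 Convergence Analysis

A *window* is a set of $\mathcal B$ consecutive rounds. Its *union graph* contains every link available in one of those rounds.

**Assumption 1 (connectivity with congestion $\kappa\le n$).** In the union graph of each window, one can choose a simple directed path $\pi_{uv}$ for every ordered pair $(u,v)$ so that each client lies on at most $\kappa n$ of these paths.

The paths need not respect time, and the algorithm does not know them. With $\kappa=n$, this is exactly the $\mathcal B$-strong connectivity assumed by Li et al. A two-dimensional directed torus has $\kappa=O(\sqrt n)$, and a de Bruijn digraph has $\kappa=O(\log n)$. Adding links never increases $\kappa$.

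**Assumption 2 (smoothness).** Each $F_i(\cdot;\xi)$ is $L$-smooth, and $f(\mathbf x^0)-\inf f\le\Delta$.

**Assumption 3 (noise and heterogeneity).** Sample gradients are unbiased with variance at most $\sigma_l^2$. Also $\frac1n\sum_i\|\nabla f_i(\mathbf x)-\nabla f(\mathbf x)\|^2\le\sigma_g^2$ for all $\mathbf x$.

The analysis faces three difficulties. Routes cannot be planned, because future links are unknown. Tokens must travel only about as far as the nearest sink, even behind a bottleneck. Finally, tokens that meet must pool their contents to keep the memory bounded, which correlates them.

**Theorem 1 (averaging).** Let Assumption 1 hold and put $\bar{\mathbf z}=\frac1n\sum_i\mathbf z_i$. Push-Down gives all clients the same vector $\hat{\mathbf z}$, and
$$\mathbb E\|\hat{\mathbf z}-\bar{\mathbf z}\|^2\le\frac\epsilon n\sum_i\|\mathbf z_i-\bar{\mathbf z}\|^2 .$$
It takes $O(\mathcal B\kappa^2\log^4(n/\epsilon))$ rounds and uses three model-sized buffers per client. The expected number of model transmissions in the whole network is $O(n\log^5(n/\epsilon))$.

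**Theorem 2 (learning).** Under Assumptions 1–3, Algorithm 2 with $\epsilon\le1/n$ satisfies
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\mathbf x^t)\|^2\le\frac{2L\Delta}T+\frac{12\sigma_l^2}{nK}+8L^2\rho^2+9\epsilon\sigma_g^2 .$$

**Corollary 1.** For $0<\tau\le L\Delta$, take $T=\lceil L\Delta/\tau\rceil$, $K=1+\lfloor\sigma_l^2/(n\tau)\rfloor$, $\rho\le\sqrt\tau/L$ and $\epsilon=\min\{1/n,\tau/\sigma_g^2\}$. The bound in Theorem 2 is then $O(\tau)$, and the costs are:

- $O\big(L\Delta/\tau+L\Delta\sigma_l^2/(n\tau^2)\big)$ samples per client;
- $\tilde O(L\Delta/\tau)$ expected model transmissions per client, on average;
- $\tilde O(\mathcal B\kappa^2L\Delta/\tau)$ rounds.

**Remark 1.** Up to logarithms, the first two costs are those of minibatch SGD with a server. Neither contains $\mathcal B$ or $\kappa$. Theorem 1 holds for all inputs, so Push-Down can also average updates produced by local steps or momentum.

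**Remark 2.** The scalar traffic does depend on the topology: it is $\tilde O(1)$ scalars per available link in every round. The saving in total traffic is therefore a statement about large $d$. The transmission count must be an average, since the center of a star has to serve every leaf.

## 5 Lower Bounds

In this section, half the clients have the scalar input $+1$ and the other half have $-1$. Let $x_i^t$ be the total value in the buffers of client $i$ after round $t$. The mean is zero, so $\sum_i|x_i^t|$ is the weighted error of the Push-Sum estimates.

A protocol is *sum-preserving* if each round leaves $\sum_ix_i$ unchanged on every weakly connected component of that round's graph. It may be randomized, with integrable states. It may also have unlimited memory, use all links at once, and be run by a controller that knows everything except future graphs. Push-Down belongs to this class until its final broadcast, and it makes the error small before that broadcast.

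**Theorem 3 (the round bound is tight).** Fix a sum-preserving protocol and $\epsilon\le1/2$. In each case below, there is a fixed sequence of symmetric graphs satisfying Assumption 1 on which $\mathbb E\sum_i|x_i^t|\le\epsilon n$ requires the stated number of rounds.

(a) If $\mathcal B\ge2$, $m\ge2$ and $m(m+1)$ divides $n$, then $\kappa=O(m\log n)$ and $t=\Omega(\mathcal Bm^2\log(1/\epsilon))$.

(b) If $n\ge4$ is even and $\mathcal B\ge2\lceil\log_{4/3}n\rceil$, then $\kappa=n$ and $t=\Omega(\mathcal Bn^2\log(1/\epsilon)/\log n)$.

Now consider ordinary single-buffer Push-Sum. Call a selection rule *$A$-balanced* if, given the past, the expected shares that a client sends over any two of its out-links differ by a factor of at most $A$. Uniform selection is $1$-balanced. The rule of DFedSGPSM-S, with independent draws among the available out-neighbors, is $A$-balanced when losses differ by at most $\ln A$.

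**Theorem 4 (balanced selection is exponentially slow).** Let $m\ge2$, $k\ge8A$ and $n=2mk$. There is a fixed digraph with $\kappa\le4m$, and a placement of the inputs, on which every $A$-balanced rule has $\mathbb E\sum_i|x_i^t|\ge n/2$ for all $t\le\frac18(k/A)^{m-1}$.

## 6 Conclusion

When scalars are cheap, neighbor selection brings the model traffic of asymmetric DFL within logarithmic factors of a server's. It also lets one-way links match the best worst-case round bound of sum-preserving protocols on two-way links.

Our results are theoretical: the constants are large, arithmetic is exact, and we ran no experiments. The guarantees use a reverse channel for scalars and a graph sequence that does not react to the clients' coins. We do not know how far these two conditions can be relaxed at the same memory.

## A Implementation Details

**Selection.** Divide $(\delta,1]$ into intervals whose endpoints have ratio $1-1/\mu$. Since $1/\delta\le8\mu\kappa$ whenever a link can be selected, there are $O(\log^2n)$ intervals. Process them from the top. In each, find a maximal matching between free senders and free receivers, using the links whose drop lies in that interval. The result satisfies (S). Each matching takes $O(\log n)$ exchanges of short messages with high probability (Israeli & Itai, 1986).

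**Flooding and broadcast.** To choose a pivot, every client draws a random key, and all clients forward the record with the smallest key they have seen. To broadcast a model, select in each round a maximal set of disjoint links from informed to uninformed clients. A broadcast makes $n-1$ model transmissions.

Heights, probes and selected links never depend on the models or on the tokens' coins.

## B Proofs

Each stage is divided into $R/\mathcal B$ windows. We write $c_e$ for the drop of a selected link $e$ in the round of its selection.

**Lemma 1 (dissipation).** Heights stay in $[0,1]$. For convex nondecreasing $\phi$, one round decreases $\sum_i\phi(h_i)$ by at least
$$\frac12\sum_{(i,j)\text{ selected}}\Big[\phi(h_i)+\phi(h_j)-2\phi\Big(\frac{h_i+h_j}2\Big)\Big].\tag{1}$$
A stage moves total height at most $n/\delta$ and selects at most $4n/\delta^2$ links.

*Proof.* Before sinks are reset, the new height of $u$ is the mean of two numbers: the midpoint of the heights on its selected out-link, and the midpoint on its selected in-link. A missing link contributes $h_u$. Convexity gives (1), and resetting sinks only lowers the sum.

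With $\phi(h)=h^2$, we get $\sum_ec_e^2/4\le n$ over the stage. Both counts follow from $c_e>\delta$. ∎

**Lemma 2 (one window).** Let $\Psi=\sum_ie^{\mu h_i}$ at the start of a window. Suppose that every client has a random simple path in the union graph, with at most $\ell$ links, that ends at a client whose starting height is at most $m$. Suppose that each client lies on at most $\kappa'$ of these $n$ paths in expectation. If $\ell,\kappa'\ge1$,
$$\mu\delta\min\{\ell,\kappa'\}\le\tfrac14\qquad\text{and}\qquad\Psi\ge2ne^{\mu m},$$
then the window decreases $\Psi$ by at least $\mu\delta\Psi/(1008\kappa')$.

*Proof.* Put $H_i=e^{\mu h_i}$. For a selected link $e=(i,j)$, let $\gamma_e=H_i-H_j$ in its round. Let $\Gamma_u$ be the sum of $\gamma_e$ over all selections in the window that touch $u$. A client's new height lies between the heights of its partners and its own. Hence $H_u$ stays within $\Gamma_u$ of its starting value $H_u^0$.

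Consider a link $(i,j)$ with drop $c$, in a round when it is available. If $c\le\delta$, then $H_j\ge(1-\mu\delta)H_i$. Otherwise, (S) gives a selected link $e$ touching $i$ or $j$ with $c_e\ge c/2$. Its sender has height at least $h_i-1/\mu$, because $c\le1$. Therefore
$$\gamma_e\ge\exp(-1)\,H_i\,(1-e^{-\mu c/2})\ge(H_i-H_j)/6 .$$
In both cases, returning to the starting values gives
$$H_j^0\ge(1-\mu\delta)H_i^0-7(\Gamma_i+\Gamma_j).\tag{2}$$

Fix a client $v$. Inequality (2) remains true when each $H_u^0$ is replaced by $\min\{H_u^0,H_v^0\}$. Summing along the path of $v$ yields
$$H_v^0\le e^{\mu m}+\mu\delta\sum_{\text{links }(i,j)}\min\{H_i^0,H_v^0\}+14\sum_{u\text{ on the path}}\Gamma_u .$$
Take expectations and sum over $v$. The minima total at most $\ell\Psi$, and also at most $\kappa'\Psi$. Thus $\Psi\le\Psi/2+\Psi/4+28\kappa'\sum_e\gamma_e$, and so $\sum_e\gamma_e\ge\Psi/(112\kappa')$.

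By (1), a selected link $e=(i,j)$ decreases $\Psi$ by at least
$$\tfrac12\big(\sqrt{H_i}-\sqrt{H_j}\big)^2=\tfrac12\gamma_e\tanh(\mu c_e/4)\ge\gamma_e\mu\delta/9 .$$
Summing over $e$ proves the lemma. ∎

**Lemma 3 (leveling and draining).**

(a) A stage of Shuffle ends with $\max_ih_i-\min_ih_i\le0.01$.

(b) Except with probability $3n^2e^{-\Lambda/8}\Lambda R/\mathcal B$ over the choice of sinks, every stage of Drain$(q_r)$ ends with $\max_ih_i\le1/2$.

*Proof.* (a) Let $\Psi_+=\sum_ie^{\mu h_i}$ and $\Psi_-=\sum_ie^{\mu(1-h_i)}$. Replacing $h$ by $1-h$ and reversing all links preserves rule (S), the height update and Assumption 1. So Lemmas 1 and 2 apply to both sums, and neither sum increases.

Suppose $\Psi_+\Psi_->4n^2e^\mu$ at the start of a window, and let $m$ be a median height. Then $\Psi_+>2ne^{\mu m}$ or $\Psi_->2ne^{\mu(1-m)}$. By symmetry, assume the first.

Send each client $u$ along $\pi_{uv}$, with $v$ uniform among the clients of height at most $m$. There are at least $n/2$ of these, so Lemma 2 applies with $\kappa'=2\kappa$ and $\ell=n$. The product $\Psi_+\Psi_-$ therefore falls by at least a fraction $1/(16128\kappa^2)$.

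The product starts at most $n^2e^{2\mu}$, so it is at most $4n^2e^\mu$ after $R$ rounds. It is always at least $e^{\mu(1+\max h-\min h)}$. Hence $\max h-\min h\le\ln(4n^2)/\mu=0.01$.

(b) Write $q=q_r$. If $q=1$, all heights are zero. Otherwise $qn\ge q\kappa\ge\Lambda$. Let $Z$ be the set of sinks and fix a window. Let $a_{iv}\le n$ be the number of clients $u$ with $i\in\pi_{uv}$, so that $\sum_va_{iv}\le\kappa n$. Chernoff and union bounds give three facts.

- $|Z|\ge qn/2$, except with probability $e^{-\Lambda/8}$.
- $\sum_{v\in Z}a_{iv}\le2q\kappa n$ for every $i$, except with probability $ne^{-\Lambda/3}$.
- Every path $\pi_{uv}$ with at least $\lceil\Lambda/q\rceil$ clients has a sink among its first $\lceil\Lambda/q\rceil$, except with probability $n^2e^{-\Lambda}$.

Assume that these hold in all $\Lambda R/\mathcal B$ windows. Send $u$ along $\pi_{uv}$ with $v$ uniform in $Z$, and stop at the first sink. Lemma 2 applies with $m=0$, $\kappa'=4\kappa$ and $\ell=\Lambda/q$.

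While $\Psi\ge2n$, each window removes a fraction at least $q/(16128\Lambda\kappa)\ge1/(16128\kappa^2)$ of $\Psi$. A stage starts with $\Psi\le ne^\mu$, so it ends with $\Psi\le2n$. Then $\max h\le\ln(2n)/\mu\le1/2$. ∎

**Lemma 4 (broadcast).** Flooding and broadcast finish within $R$ rounds.

*Proof.* Let $S$ be the informed set at the start of a window, and suppose that $k$ clients become informed during it. By maximality, every link from $S$ to its complement touches one of the at most $2k$ clients that sent or received in the window. Every path $\pi_{uv}$ with $u\in S$ and $v\notin S$ contains such a link.

Hence $2k\kappa n\ge|S|(n-|S|)$, so $k\ge\min\{|S|,n-|S|\}/(4\kappa)$. Thus $9\kappa\ln n+2$ windows suffice. Flooding uses all links and is at least as fast. ∎

Condition on the scalar part of an iteration, meaning its probes, sinks, heights and selected links. The tokens then follow independent Markov chains. Their expected numbers evolve by the same linear maps as the heights, apart from the resets in Drain.

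**Lemma 5 (Shuffle mixes).** Let $P_{vs}$ be the conditional probability that Shuffle takes a token from $s$ to $v$, and put $\mathbf p_v=(P_{vs})_s/\omega_v\in\mathbb R^n$. Then $0.98\le\omega_v\le1.02$, and
$$\Phi:=\sum_v\omega_v\|\mathbf p_v-\mathbf 1/n\|^2\quad\text{satisfies}\quad\mathbb E\Phi\le\frac1{4n}.$$

*Proof.* Define $P$, $\mathbf p_v$ and $\Phi$ in the same way after each phase. Then $\omega=P\mathbf 1$, the $\omega$-weighted mean of the $\mathbf p_v$ is $\mathbf 1/n$, and initially $\Phi=n-1$. The mean heights of the $+$ and $-$ buffers sum to $1/2$. So Lemma 3(a) gives $|\omega_v-1|\le0.02$ after every phase.

Consider phase $k$, and let $\mathbf g\in\mathbb R^n$ list the initial values of the $k$-th probes. This vector is independent of the earlier phases, on which we condition. The current $k$-th probe of client $i$ is $a_i=\langle\mathbf g,\mathbf p_i\rangle$.

Let $M^\pm_{ji}$ be the height carried from $i$ to $j$ by the $\pm$ stage, and put $M=M^++M^-$. The new values satisfy $\omega_j'\mathbf p_j'=\frac12\mathbf p_j+\sum_iM_{ji}\mathbf p_i$.

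Merging points $\mathbf v_a$ of masses $m_a$ lowers their weighted sum of squared distances to any fixed point by $\sum_{a<b}m_am_b\|\mathbf v_a-\mathbf v_b\|^2/\sum_am_a$. Keeping only the pairs that involve the *stay* buffer gives
$$\Phi-\Phi'\ge\frac13\sum_{i,j}M_{ji}\|\mathbf p_i-\mathbf p_j\|^2 .\tag{3}$$

Given $\mathbf g$, the size of $S_-$ is uniform on $\{1,\dots,n\}$. With probability at least $1/3$, both sides have at most $3n/4$ clients. Assume this. Each client in $S_+$ then starts the $+$ stage with height at least $0.48$. Every client ends that stage with height at most $0.75\cdot0.52+0.01=0.40$.

Let $a_*$ be the pivot's probe, and put $b_i=\max\{a_i-a_*,0\}$, which vanishes outside $S_+$. Since $|b_i-b_j|\le|a_i-a_j|$, the triangle inequality gives
$$\Big(\sum_{i,j}M^+_{ji}(a_i-a_j)^2\Big)^{1/2}\ge\big(\sqrt{0.48}-\sqrt{0.40}\big)\|b\|\ge0.06\|b\| .$$
The same holds for $M^-$ with $\max\{a_*-a_i,0\}$. Put $V=\sum_i\omega_i\langle\mathbf g,\mathbf p_i-\mathbf 1/n\rangle^2$. The weighted mean minimizes the weighted sum of squares, so
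$$\sum_{i,j}M_{ji}(a_i-a_j)^2\ge0.0036\sum_i(a_i-a_*)^2\ge V/300 .\tag{4}$$

Let $E$ be the event that $(a_i-a_j)^2\le4\ln(3n)\|\mathbf p_i-\mathbf p_j\|^2$ for all pairs. Gaussian tails give $\Pr(E^c)\le1/18$. Also $\mathbb EV=\Phi$ and $\mathbb EV^2\le3\Phi^2$. By Cauchy–Schwarz, $\mathbb E[V1_E]\ge\Phi/2$.

Combining this with (3) and (4), and noting that $\Phi$ never increases, we obtain
$$\mathbb E[\Phi-\Phi']\ge\frac{\Phi}{21600\ln(3n)} .$$
The choice of $J$ completes the proof. ∎

Put $\mathbf y_i=\mathbf x_i-w_i\bar{\mathbf z}$ and $Y=\sum_i\|\mathbf y_i\|^2$. We always have $\sum_i\mathbf y_i=0$.

**Lemma 6 (pooling does no harm).** Condition on the state at the start of an iteration and on the iteration's scalar part. Let $Q_{vs}$ be the probability that a token from $s$ ends at $v$. The final value $Y'$ satisfies
$$\mathbb EY'\le\frac Y4+\sum_v\Big\|\sum_sQ_{vs}\mathbf y_s\Big\|^2 .$$

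*Proof.* At any moment, let $\mathbf u_a$ be the share of $\mathbf x-w\bar{\mathbf z}$ owned by token $a$. Let $\nu_a\in\mathbb R^n$ be the law of its final client, given its current buffer. Define
$$U=\sum_{a\ne b}\langle\nu_a,\nu_b\rangle\langle\mathbf u_a,\mathbf u_b\rangle+\sum_a\|\mathbf u_a\|^2=\Big\|\sum_a\nu_a\otimes\mathbf u_a\Big\|^2+\sum_a(1-\|\nu_a\|^2)\|\mathbf u_a\|^2 .$$

When tokens move, their shares are fixed, and the vectors $\nu_a$ make independent steps of mean zero. By the first expression, $U$ is preserved in expectation.

When tokens in one buffer pool their shares, they all have the same $\nu_a$. In the second expression, the first term is unchanged and the second does not increase.

So $\mathbb EU$ never increases. At the end, each $\nu_a$ is a coordinate vector and $U=Y'$. At the start, $\sum_a\|\mathbf u_a\|^2=Y/4$, and the second expression is at most the claimed bound. ∎

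### Proof of Theorem 1

*Accuracy.* Consider an iteration with Shuffle. Then $Q$ is a column-stochastic matrix times $P$. Using $\sum_s\mathbf y_s=0$ and Cauchy–Schwarz twice,
$$\sum_v\Big\|\sum_sQ_{vs}\mathbf y_s\Big\|\le\sum_v\Big\|\sum_sP_{vs}\mathbf y_s\Big\|\le\sqrt Y\sum_v\omega_v\|\mathbf p_v-\mathbf 1/n\|\le\sqrt{n\Phi Y}.$$
The scalar part of the iteration is independent of its starting state. Lemmas 5 and 6 therefore give $\mathbb EY'\le Y/2$.

The first $r_0$ iterations do not increase $\sum_i\|\mathbf y_i\|$, so they end with $Y\le nY_0$, where $Y_0=\sum_i\|\mathbf z_i-\bar{\mathbf z}\|^2$. After all iterations, $\mathbb EY\le\epsilon Y_0/n$. The largest weight is at least $1$, so $\|\hat{\mathbf z}-\bar{\mathbf z}\|^2\le Y$.

*Rounds and memory.* There are $O(\Lambda)$ iterations, each of at most $(3J+\Lambda)R$ rounds. The last step takes $2R$ rounds. The total is $O(\mathcal B\kappa^2\Lambda^4)$. Only the three buffers hold vectors.

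*Transmissions.* Let $Z_r$ be the sinks of iteration $r$. Let $Z_0$ be the set of all clients, and put $q_0=1$. For each $r$, consider a comparison process that launches four tokens from every client of $Z_{r-1}$. Token paths do not depend on the shares. So whenever all weight lies in $Z_{r-1}$, we may take the real tokens to be a subset of these.

Condition on the scalar part of iteration $r$. The graph sequence and the timetable are fixed, so this part is independent of $Z_{r-1}$. Each client thus starts with $\beta=4q_{r-1}$ comparison tokens in expectation.

During Shuffle, the expected number of tokens in a buffer is $\beta$ times its height. The expected number crossing a link is $\beta$ times the height moved. Shuffle runs only when $q_{r-1}\le\Lambda/\kappa$. By Lemma 1, its expected number of crossings is at most
$$2J\cdot\beta\cdot8\mu\kappa n\le64J\mu\Lambda n .$$

Drain starts with at most $1.02\beta$ expected tokens per client. Suppose the event of Lemma 3(b) holds. If a stage starts with at most $\beta'$ expected tokens at each non-sink, then each non-sink has at most $\beta'h_i$ throughout. The stage makes at most $\beta'n/\delta$ expected crossings, and the next stage starts with $\beta'/2$ in place of $\beta'$.

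Since $q_{r-1}\le2q_r$, Drain makes at most
$$2.04\,\beta\cdot4\mu\Lambda n/q_r=O(\mu\Lambda n)$$
expected crossings. It leaves a token outside $Z_r$ with probability at most $5n2^{-\Lambda}$.

Call the run a *failure* if the event of Lemma 3(b) ever fails or a comparison token is ever left outside the sinks. Since $\kappa\le n$, failure has probability at most $\operatorname{poly}(n,\Lambda)e^{-\Lambda/8}$. By Lemma 1, every run selects at most $\operatorname{poly}(n,\Lambda)$ links. For large $C_0$, failures therefore contribute $O(1)$ expected transmissions.

Without failure, induction shows that the real tokens are always among the comparison tokens. Each transmission carries at least one token, and the final broadcast adds $n-1$. The expected total is $O(\Lambda\cdot J\mu\Lambda n)=O(n\Lambda^5)$. ∎

### Proof of Theorem 2

Smoothness gives
$$f(\mathbf x^{t+1})\le f(\mathbf x^t)-\frac1{2L}\|\nabla f(\mathbf x^t)\|^2+\frac1{2L}\|\hat{\mathbf d}-\nabla f(\mathbf x^t)\|^2 .$$
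Let $\bar{\mathbf d}$ and $\bar{\mathbf g}$ be averages over clients. We have $\|\mathbf d_i-\mathbf g_i\|\le L\rho$ and $\mathbb E\|\bar{\mathbf g}-\nabla f(\mathbf x^t)\|^2\le\sigma_l^2/(nK)$. By Theorem 1,
$$\mathbb E\|\hat{\mathbf d}-\bar{\mathbf d}\|^2\le\frac\epsilon n\sum_i\mathbb E\|\mathbf d_i-\nabla f(\mathbf x^t)\|^2\le3\epsilon\Big(L^2\rho^2+\frac{\sigma_l^2}K+\sigma_g^2\Big).$$
Since $\epsilon\le1/n\le1/2$, these three bounds give
$$\mathbb E\|\hat{\mathbf d}-\nabla f(\mathbf x^t)\|^2\le\frac{12\sigma_l^2}{nK}+8L^2\rho^2+9\epsilon\sigma_g^2 .$$
Summing over $t$ proves the theorem. Corollary 1 follows by substitution. ∎

### Proof of Theorem 3

We build the sequence one round at a time. In an *active* round, sort the clients by $\mathbb Ex_i$, cut this order into consecutive blocks of at most $k\le n/2$ clients, and make each block a clique. Other rounds have no links. The expectations depend only on the protocol and the earlier graphs, so the sequence is fixed in advance.

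*One active round.* Let $F(r)$ be the sum of the $r$ largest values of $\mathbb Ex_i$. This function is concave. Initially $F(r)=\min\{r,n-r\}\ge\frac n\pi\sin(\pi r/n)$.

Suppose $F(r)\ge a\sin(\pi r/n)$ for all $r$. Block sums are preserved, so the new function $F'$ is at least $F$ at block boundaries. By concavity, $F'$ is at least the linear interpolant between them. For $0\le\alpha\le s\le\beta\le\pi$,
$$\sin(\beta-\alpha)\sin s=\sin(\beta-s)\sin\alpha+\sin(s-\alpha)\sin\beta\le(\beta-s)\sin\alpha+(s-\alpha)\sin\beta .$$
Hence $F'(r)\ge a\frac{\sin\theta}\theta\sin(\pi r/n)$ with $\theta=\pi k/n\le\pi/2$. In this range, $\sin\theta/\theta\ge e^{-\theta^2/4}$. After $N$ active rounds,
$$\mathbb E\sum_i|x_i|\ge2F(n/2)\ge\frac{2n}\pi\exp\Big(-\frac{\pi^2k^2N}{4n^2}\Big).$$
Reaching error $\epsilon n$ therefore needs $N=\Omega((n/k)^2\log(1/\epsilon))$.

*Part (a).* In each period of $\mathcal B$ rounds, make the last two rounds active. Use $m$ equal blocks in the first and $m+1$ equal blocks in the second. Then $N\le3t/\mathcal B$, and every window contains one round of each kind. It remains to bound $\kappa$.

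Let $\psi=1/(2(m+1))$. Suppose that a set of $s\le n/2$ clients has fewer than $\psi s$ outside neighbors in the union graph. Let it meet $p$ blocks of the first kind and $p'$ of the second. Both $p/m$ and $p'/(m+1)$ lie in $[s/n,(1+\psi)s/n)$. However,
$$\Big|\frac pm-\frac{p'}{m+1}\Big|=\frac{|p-p'+p/m|}{m+1}\ge\frac{\min\{p/m,\,1-p/m\}}{m+1}\ge\frac{\psi s}n ,$$
which is a contradiction.

We now use the vertex form of the multicommodity flow theorem (Leighton & Rao, 1999; Feige et al., 2008). It states that if every set $S$ of at most $n/2$ vertices in an undirected graph has at least $\psi|S|$ outside neighbors, where $\psi\le1$, then one unit can be routed between every pair with flow $O(n\log n/\psi)$ through each vertex. Sampling one path per pair and applying a Chernoff bound gives $\kappa=O(m\log n)$.

*Part (b).* Use periods of $\lfloor\mathcal B/2\rfloor$ rounds, and make the last $\lceil\log_{4/3}n\rceil$ rounds of each period active. Each active round pairs consecutive clients in the sorted order, using one of the two possible offsets. Thus $k=2$ and $N=O(t\log n/\mathcal B)$.

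Suppose that the links used so far in the period form $c\ge2$ components. Each component has a client next to an outsider in the sorted order. One offset therefore links at least $c/2$ components to other components, leaving at most $3c/4$. Choose that offset. The union over each period is then connected, and every window contains a full period. ∎

### Proof of Theorem 4

Label the clients $(\ell,a)$, with layer $\ell\in\{1,\dots,2m\}$ and track $a\in\{1,\dots,k\}$. Include the *forward* links $(\ell,a)\to(\ell+1,a)$, cyclically in $\ell$. Include *back* links from every client in layers $1,\dots,m$ to all of layer $1$, and from every client in layers $m+1,\dots,2m$ to all of layer $m+1$.

To route from $u$ to $v$, follow the track of $u$ to layer $1$, switch to the track of $v$, follow it to $v$, and erase loops. A client lies only on paths that start or end on its own track. There are at most $4mn$ such paths, so $\kappa\le4m$.

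Give input $+1$ to the first $m$ layers and $-1$ to the others. Follow a random particle of mass that starts in the first half. Outside layer $1$, it has one forward link and $k$ back links. By balance, its next move is forward with conditional probability at most $A/k$.

It therefore leaves the half before visiting layer $1$ with probability at most $A/k$. Each later attempt begins in layer $2$ and needs $m-1$ consecutive forward moves. There are at most $t$ such attempts. The particle has thus left by time $t$ with probability at most
$$A/k+t(A/k)^{m-1}\le1/4 .$$

The second half is symmetric. Hence
$$\mathbb E\sum_i|x_i^t|\ge\mathbb E\Big[\sum_{\text{first half}}x_i^t-\sum_{\text{second half}}x_i^t\Big]\ge n\big(1-2\cdot\tfrac14\big)=\frac n2 .\qquad∎$$
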